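# Regrouping User Contributions: When More Users Raise the Cost of Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When each user supplies a fixed share of the data, differential privacy has a cost that persists as the sample grows. One expects this cost to fall when the data is spread over more users, and the standard upper bounds do fall. We show that the optimal cost need not. For every $\epsilon$ there are learning problems on which the best $\epsilon$-private learner has excess risk $O(\log t/t)$ with $2t$ equal users, and with $4t$, but $\Omega(1)$ with $3t$. More generally, for any two finite participation profiles we determine the exact factor by which a small $\epsilon$ must grow for a large population with one profile to match a large population with the other on every problem. From $m$ to $m'$ equal users, in a fixed ratio, this factor is $(m+m'-\gcd(m,m'))/m'$, where sensitivity bounds suggest $m/m'$. It is attained by a preprocessing step that splits and regroups users and introduces no bias. A more even population never needs more than twice the privacy parameter, and the constant two is best possible.

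## 1. Introduction

A private learner must hide everything that any one user contributed. Amin et al. (2019) studied this requirement in a model where a *participation distribution* selects the author of each example, and every author has their own data distribution. They analyzed the practice of capping each user's contribution and found an error that more data does not remove, which they called the *cost of privacy*. From their bound they concluded that learning becomes easier as contributions are spread over more users.

We ask whether this holds for the cost itself. If one population can solve a learning problem privately, can a larger or more even population solve it too? If not, how much more privacy budget does it need?

The usual argument that more data cannot hurt is to ignore the surplus. It is not available here, because users have different distributions and ignoring some of them changes the risk being minimized. Still, the evidence points one way. Sensitivity falls as the largest share falls, and subsampling amplifies privacy. Both suggest that $m'$ equal users can do with budget $(m/m')\epsilon$ what $m$ users do with budget $\epsilon$.

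We show that the right quantity is combinatorial. Cut the users of one population into pieces and reassemble the pieces into the users of the other. The exchange rate between the two privacy parameters is the least possible *average number of pieces per user*. A generic preprocessing step attains this rate. At any smaller rate there are problems whose cost tends to zero in one population and stays bounded away from zero in the other.

In particular, enlarging an equal population by a fixed rational factor is harmless for all problems exactly when the factor is an integer. Equalizing the shares of a fixed set of users, as a cap does, can also hurt, even when the resulting bias is not charged.

### 1.1. Related Work

Work on unequal contributions has mostly sought better algorithms for a given population. Epasto et al. (2020) replace the cap by weights on examples. Rameshwar & Tandon (2025) find the best worst-case clipping rule for the Laplace mechanism, and Cummings et al. (2022) study mean estimation with heterogeneous users. We instead compare two populations, over all learners and all problems. We know of no earlier result showing that the optimal cost can increase with the number of users. When all users sample from one distribution, as in the main settings of Levy et al. (2021) and Ghazi et al. (2023), surplus users can be ignored and the question does not arise.

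The existing generic ways to move between populations are group privacy and amplification by subsampling (Kasiviswanathan et al., 2011). Group privacy charges for the largest number of pieces, where we charge for the average. Subsampling adds error, and Miranda-Pascual et al. (2026) find that it can worsen the trade-off for particular mechanisms. Our lower bound applies to every mechanism. Characterizations of pure private learning (Beimel et al., 2013; Yu et al., 2026) hold up to constant factors in the sample size, so they cannot see the effect studied here.

Several of our tools are borrowed. The lower bound ends in a packing argument (Hardt & Talwar, 2010; Beimel et al., 2010). The learner in our separation is an exponential mechanism (McSherry & Talwar, 2007) scored by distance to optimality, as in Johnson & Shmatikov (2013) and Asi & Duchi (2020). The swapping step in Lemma 1 resembles one of Erlingsson et al. (2019). The penalized random codebook in Lemma 4 is inspired by channel simulation (Li & El Gamal, 2018). Proposition 1 is a folklore cake-cutting count, and Proposition 2 is essentially the scheduling step of Gonzalez & Sahni (1978).

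## 2. Preliminaries

A *problem* $\Pi$ consists of a finite example space $\mathcal Z$, a finite hypothesis class $H$, and a loss $L:H\times\mathcal Z\to[0,1]$. A *population* is a participation distribution $P$ that gives positive weight to each of finitely many users. An *input* $x=(D^j)_j$ assigns a distribution on $\mathcal Z$ to each user. Its mixture and risk are
$$\mu_x=\sum_jP_jD^j,\qquad \mathcal L_x(h)=\mathbb E_{z\sim\mu_x}L(h,z).$$

**Definition 1.** *Two inputs are neighbors if they differ in one user's distribution. A learner $\mathcal A$ is $\epsilon$-private if $\Pr(\mathcal A(x)=h)\le e^\epsilon\Pr(\mathcal A(x')=h)$ for all neighbors $x,x'$ and all $h$.*

**Definition 2.** *The cost of privacy is*
$$C_\epsilon(\Pi,P)=\inf_{\mathcal A\ \epsilon\text{-private}}\ \sup_x\Big(\mathbb E\,\mathcal L_x(\mathcal A(x))-\min_{h\in H}\mathcal L_x(h)\Big).$$

This is the limit, as $n\to\infty$, of the minimax excess risk from $n$ examples in the sampling model of Amin et al., with privacy against any change to one user's examples. Indeed, a learner that sees $x$ can simulate the sample, so lower bounds on $C_\epsilon$ hold for every $n$. Conversely, a learner that sees a sample can use each user's empirical distribution, with a default for absent users. These converge uniformly because $\mathcal Z$ and the population are finite. Amin et al. define neighbors by deletion, and we return to that convention at the end of Section 8.

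For a positive probability vector $p=(p_1,\dots,p_b)$, let $p^t$ be the population with $t$ users of each *type* $s$, each of weight $p_s/t$. Write $s(j)$ for the type of $j$ and $u_m$ for the uniform distribution on $m$ users, so that $(u_b)^t=u_{bt}$. We compare $p^t$ with $q^t$, where $q=(q_1,\dots,q_a)$. To keep the two apart, we call the users of $q^t$ *slots*.

## 3. A Simple Example

Suppose we have an $\epsilon$-private learner for $2t$ equal slots, and our data comes from $3t$ equal users. Divide the users into triples and give each triple two slots. Two of the users get a slot each, and the third is divided equally between the two slots. The mixture is unchanged, so there is no bias.

A divided user affects two slots, so group privacy gives the parameter $2\epsilon$. Now choose the divided user of each triple at random. A private output reveals little about this choice, so every user pays about the average, $\frac43\epsilon$.

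It is surprising that any increase is necessary, since every user has become lighter. Here is the idea, which Section 8 makes precise. Give each of the $3t$ users a distinct example. Fix a long list of random sets of $k$ examples, and ask the learner to name the listed set that has gone missing, if any. With $3t$ users, any listed set can be erased by changing $k$ users. With $2t$ slots, however the same mixture is arranged, a third of the examples are divided. Erasing a typical set then takes about $\frac43k$ changes. Thus $2t$ slots can privately identify a set from a list of length about $e^{4\epsilon k/3}$, while $3t$ users cannot go much beyond $e^{\epsilon k}$.

There is an obstacle. The $2t$ slots could hold a different mixture, with one example each, and such inputs would be just as hard. We must add hypotheses that win whenever the mixture strays from the intended one. These hypotheses must themselves be privately learnable with vanishing excess risk on *every* input.

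## 4. Regrouping for Learning

The preprocessing in the example extends to any two populations.

**Definition 3.** *A plan of order $t$ is a nonnegative matrix $V$ with a row for each user of $p^t$ and a column for each slot of $q^t$, in which row $j$ sums to $p_{s(j)}$ and column $i$ sums to $q_{s(i)}$. Let $\deg(j)$ be the number of nonzero entries in row $j$, and let $\bar d_s(V)$ be the average degree of the rows of type $s$.*

> **Algorithm 1** Random regrouping.
>
> **Input:** $x=(D^j)_j$ for $p^t$, a plan $V$ of order $t$, a learner $\mathcal A$ for $q^t$.
>
> Draw a uniformly random type-preserving permutation $\sigma$ of the users.
>
> Give slot $i$ the distribution $\tilde D^i=\sum_jV_{\sigma(j),i}D^j/q_{s(i)}$.
>
> **return** $\mathcal A((\tilde D^i)_i)$.

On a finite sample, the algorithm assigns each example of user $j$ to slot $i$ with probability $V_{\sigma(j),i}/p_{s(j)}$. No example is discarded.

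**Lemma 1.** *Suppose $\mathcal A$ is $\epsilon$-private, every row of $V$ has degree at most $\Delta$, and $\max_s\bar d_s(V)\le d$. Then Algorithm 1 is private with parameter $\min(\Delta\epsilon,\ d\epsilon e^{3\Delta\epsilon})$. Its worst-case excess risk is at most that of $\mathcal A$.*

## 5. Main Results

Lemma 1 suggests the following quantity.

**Definition 4.** *The exchange rate from $q$ to $p$ is*
$$r(p,q)=\inf_V\max_s\bar d_s(V),$$
*where $V$ ranges over plans of all orders.*

Clearly $r(p,q)\ge1$. The product plan $V_{ji}=p_jq_i$ of order one shows that $r(p,q)\le a$. Our main theorem says that no method improves on regrouping.

**Theorem 1.** *Fix $p$, $q$ and $c>0$.*

*(a) If $c>r(p,q)$, there are $\epsilon_*>0$ and $t_*$ such that, for all $\epsilon\le\epsilon_*$, all $t\ge t_*$ and every problem $\Pi$,*
$$C_{c\epsilon}(\Pi,p^t)\le C_\epsilon(\Pi,q^t).$$

*(b) If $c<r(p,q)$, there are $\epsilon_*,\gamma>0$ such that for each $0<\epsilon\le\epsilon_*$ there are problems $\Pi_t$ satisfying, for all large $t$,*
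$$C_{c\epsilon}(\Pi_t,p^t)\ge\gamma\epsilon\qquad\text{and}\qquad C_\epsilon(\Pi_t,q^t)=O\Big(\frac{\log t}t\Big).$$

Here and below, asymptotic notation refers to $t\to\infty$ with everything else fixed. The exact rate concerns small $\epsilon$, but more users can hurt at every privacy level.

**Theorem 2.** *Fix $\epsilon>0$ and positive integers $a,b$. If $a$ divides $b$, then $C_\epsilon(\Pi,u_{bt})\le C_\epsilon(\Pi,u_{at})$ for all $\Pi$ and $t$. Otherwise there are problems $\Pi_t$ with*
$$C_\epsilon(\Pi_t,u_{bt})=\Omega(1)\qquad\text{and}\qquad C_\epsilon(\Pi_t,u_{at})=O\Big(\frac{\log t}t\Big).$$

Say that $p$ is *more even* than $q$ if, for every $k$, the $k$ largest entries of $p$ sum to at most the $k$ largest entries of $q$, padding with zeros as needed. That is, $q$ majorizes $p$. The intuition that even populations are easier survives in the following form.

**Theorem 3.** *If $p$ is more even than $q$, then $C_{2\epsilon}(\Pi,p)\le C_\epsilon(\Pi,q)$ for every $\Pi$ and $\epsilon$. The constant $2$ cannot be reduced, even for uniform $p$ and $q$.*

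## 6. Understanding the Exchange Rate

For equal users the rate has a closed form.

**Proposition 1.** $r(u_b,u_a)=(a+b-\gcd(a,b))/b$.

*Proof.* Let $g=\gcd(a,b)$. Cut $[0,1]$ at the multiples of $1/a$ and of $1/b$. The $a+b-g$ resulting intervals are the nonzero entries of a plan of order one. The disjoint union of its $b$ cyclic relabelings gives every type the average degree $(a+b-g)/b$.

Conversely, view a plan of order $t$ as a bipartite graph. The mass of each connected component is a multiple of both $1/a$ and $1/b$, hence of $1/g$. The total mass is $t$, so there are at most $gt$ components and at least $(a+b-g)t$ edges. □

Starting from $6t$ users, we obtain the following rates.

| New number of users | $6t$ | $7t$ | $8t$ | $9t$ | $10t$ | $11t$ | $12t$ |
|---|---|---|---|---|---|---|---|
| Ratio of sensitivities | 1 | 6/7 | 3/4 | 2/3 | 3/5 | 6/11 | 1/2 |
| Exchange rate | 1 | 12/7 | 3/2 | 4/3 | 7/5 | 16/11 | 1 |

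The rate is never below one. Thus no fixed multiple of the population is enough to buy a smaller $\epsilon$ on all problems.

**Example.** Take $q=(0.6,0.4)$. Capping the heavy users at the level of the light ones gives $p=(0.5,0.5)$. An undivided user fits only in a heavy slot, and only one fits in each. So half the users must be divided, and dividing them in two suffices. Hence $r(p,q)=3/2$. For small $\epsilon$, there are therefore problems with vanishing cost before capping and constant cost afterwards, even when risk is measured on the capped mixture.

The rate for a more even population never exceeds two.

**Proposition 2.** *If $p$ is more even than $q$, there is a plan of order one in which every row has degree at most two.*

*Proof.* We induct on the number of users, allowing nonnegative vectors with any common sum. Sort both vectors in decreasing order and pad $q$ with zeros. Since $q_1\ge p_1$, there is an $i$ with $q_i\ge p_1>q_{i+1}$. Let user 1 fill slot $i+1$ and put the remaining $p_1-q_{i+1}$ in slot $i$. The residual vector
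$$q'=(q_1,\dots,q_{i-1},\ q_i+q_{i+1}-p_1,\ q_{i+2},\dots)$$
is still sorted. For $k<i$, its first $k$ entries sum to at least $kp_1$. For $k\ge i$, they sum to $q_1+\dots+q_{k+1}-p_1$. Either sum is at least $p_2+\dots+p_{k+1}$, so the induction continues. □

## 7. Cost of More Users

Theorem 1(b) shows that additional users can raise the cost by order $\epsilon$. The standard argument that privacy implies generalization (see Bassily et al., 2016) shows that this order is the largest possible.

**Proposition 3.** *If $m'\ge m$, then $C_\epsilon(\Pi,u_{m'})\le C_\epsilon(\Pi,u_m)+2\epsilon$.*

*Proof.* Fill the $m$ slots using a uniformly random injection $\sigma:[m]\to[m']$ and run an $\epsilon$-private learner. The result is $\epsilon$-private. Draw a slot $i$ and a user $j$ uniformly and independently, and obtain $\sigma'$ by exchanging the roles of users $\sigma(i)$ and $j$. At most two slots change, so the output law moves by at most $2\epsilon$ in total variation. Also $(\sigma',j)$ has the law of $(\sigma,\sigma(i))$. Hence the expected risk on all users exceeds the expected risk on the selected users by at most $2\epsilon$. Finally, the expected minimum risk on the selected users is at most the minimum risk on all users. □

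Amin et al. asked for generic preprocessing methods that improve on capping. Theorem 1 identifies the optimal one among methods that preserve accuracy. For small $\epsilon$, any transformation from learners for $q^t$ to learners for $p^t$ that adds only $o(1)$ excess risk on every problem must pay the rate of Algorithm 1.

The separation does not rely on nonconvexity. Replacing $H$ by its convex hull, with the loss extended linearly, leaves every cost unchanged, because a convex combination can be rounded at random. Our examples can therefore be read as linear optimization over a polytope.

## 8. Proofs

We first analyze regrouping and then build the separating problems.

*Proof of Lemma 1.* For every $\sigma$, the regrouped input has mixture $\mu_x$. This gives the claim about excess risk. A user affects at most $\Delta$ slots, which gives the parameter $\Delta\epsilon$.

Let $x,x'$ differ in user $j$, and fix an output $h$. For each row $n$ of type $s(j)$, let $\alpha_n$ and $\alpha'_n$ be the probabilities of $h$ under $x$ and $x'$, conditioned on $\sigma(j)=n$. Their averages $\bar\alpha,\bar\alpha'$ are the unconditional probabilities. Group privacy gives $\alpha_n'\le e^{\epsilon\deg(n)}\alpha_n$.

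Exchanging the users in rows $n$ and $n'$ is a bijection between the two conditioning events, and it changes at most $2\Delta$ slots. So $\alpha_n\le e^{2\Delta\epsilon}\alpha_{n'}$ for all $n'$, and thus $\alpha_n\le e^{2\Delta\epsilon}\bar\alpha$. Therefore
$$\bar\alpha'\le\bar\alpha+\frac1t\sum_n\big(e^{\epsilon\deg(n)}-1\big)\alpha_n\le\bar\alpha\big(1+d\epsilon e^{3\Delta\epsilon}\big).\qquad\square$$

The lower bound needs a notion of degree that is stable under small changes of mass.

**Definition 5.** *For $\zeta\in(0,1)$, a $\zeta$-plan of order $t$ is a nonnegative matrix whose row and column sums are at most those of a plan, and whose total mass is at least $(1-\zeta)t$. The soft degree of row $j$ is $\deg_\zeta(j)=\sum_i\min(1,V_{ji}/\zeta)$.*

For a probability vector $w$ on types, $j\sim w$ denotes a user drawn with probability $w_{s(j)}/t$. Consider the condition
$$\mathbb E_{j\sim w}\,e^{-\epsilon\deg_\zeta(j)}\le e^{-\lambda\epsilon}\quad\text{for every $\zeta$-plan of every order.}\tag{1}$$
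The next lemma is proved in Appendix A.

**Lemma 2.** *(a) If $0<\lambda<r(p,q)$, there are $w$, $\zeta$ and $\epsilon_*>0$ such that (1) holds for all $\epsilon\le\epsilon_*$.*

*(b) If $p=u_b$, $q=u_a$ and $a\nmid b$, then for every $\epsilon>0$, condition (1) holds for some $w$, $\zeta$ and $\lambda>1$.*

**Proposition 4.** *Suppose (1) holds and $0<c<\lambda$. There are $\beta>0$ and problems $\Pi_t$ such that, for large $t$,*
$$C_{c\epsilon}(\Pi_t,p^t)\ge\beta/12,\qquad C_\epsilon(\Pi_t,q^t)=O(\log t/t).$$
*For $\epsilon\le1$, the ratio $\beta/\epsilon$ is at least a positive constant depending only on $p,\zeta,\lambda,c$.*

*Proof.* **Parameters.** Choose $\eta\in(0,1/10)$ with $(1-5\eta)(1-4\eta)\lambda>c$. Define the constants
$$\epsilon_0=\eta\epsilon,\qquad\epsilon_1=(1-5\eta)\epsilon,\qquad B=\Big\lceil\Big(\frac{128b}{\zeta\epsilon_0}\Big)^2\Big\rceil,$$
$$\rho=\min\Big\{\frac{\eta\lambda\zeta^2e^{-\lambda\epsilon}}2,\ \frac{e^{-4\lambda\epsilon}}{16},\ \frac\zeta{2\lambda},\ \frac\zeta{16\sqrt B}\Big\},\qquad\beta=\rho\min\Big\{\frac{\eta\lambda\zeta}2,\ \frac{p_{\min}}4\Big\}.$$
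These formulas give the last claim of the proposition. For large $t$, set
$$k=\lfloor\rho t\rfloor,\qquad N=\lfloor e^{(1-4\eta)\lambda\epsilon_1k}\rfloor,\qquad R=\lfloor\eta\lambda k\rfloor,$$
$$K=t^3,\qquad\kappa=\frac4{\epsilon_0t},\qquad\Lambda=4\Big\lceil\frac{bt+1}B\Big\rceil.$$
Then $k\ge\rho t/2$, and
$$\Lambda\kappa\le\frac{32b}{B\epsilon_0}\le\frac{\zeta}{4\sqrt B},\qquad N\le e^{\epsilon_1(d-R)}\ \text{ whenever }d\ge\lambda k.\tag2$$

**The problem.** Let $\mathcal Z$ consist of the $bt$ users of $p^t$ and one further point $\bot$. Regard $P=p^t$ as a distribution on $\mathcal Z$. We specify a gain $G(h,z)\in[-3,3]$ and take $L=\frac12-\frac16G$. There are three kinds of hypotheses.

- A *null* hypothesis has gain $0$.
- For each set $S$ in a family $\mathcal F$, a *target* $h_S$ has gain $\beta-\mathbb 1[z\in S]$.
- A *detector* is a pair $(g,\ell)$ with $g\in\{\pm1\}^{\mathcal Z}$ and level $\ell\in\{0,\dots,\Lambda\}$. Its gain is $g(z)-\langle g,P\rangle-\ell\kappa-2\rho$.

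Under a mixture $\mu$, a target gains $\beta-\mu(S)$ and a detector gains $\langle g,\mu-P\rangle-\ell\kappa-2\rho$. All expected gains are 1-Lipschitz in $\mu$ for the $\ell_1$ norm.

For a $\zeta$-plan $V$, define
$$f_V(S)=\sum_i\min\Big(1,\ \frac1\zeta\sum_{j\in S}V_{ji}\Big),$$
a soft count of the slots that meet $S$. We take the targets and detectors from the following two lemmas, which hold for large $t$ and are proved in Appendix B.

**Lemma 3.** *There is a family $\mathcal F$ of $N$ sets, each of at most $k$ users, such that:*

*(i) $|S'\setminus S|>k/2$ for distinct $S,S'\in\mathcal F$;*

*(ii) for every $\zeta$-plan $V$ of order $t$ and every integer $d\ge0$, at most $2e^{\epsilon_1(d-R)}+K$ members satisfy $f_V(S)\le d+\eta\lambda k$.*

**Lemma 4.** *There is a finite collection of detectors such that, for every distribution $\mu$ on $\mathcal Z$:*

*(i) for every integer $n\ge1$, at most $3K(\Lambda+1)2^n$ detectors fall short of the best detector's gain by less than $n\kappa$;*

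*(ii) if $\|\mu-P\|_1>\zeta$, some detector gains more than $\beta$.*

**The problem is hard for $p^t$.** Let $y^S$ be the input in which user $j$ holds the point mass at $\bot$ if $j\in S$, and the point mass at $j$ otherwise. For $S\in\mathcal F$, the target $h_S$ gains $\beta$ on $y^S$. Every detector gains at most $0$, because the mixture is within $2k/t\le2\rho$ of $P$. Every other target gains at most $\beta-p_{\min}k/(2t)\le0$, by Lemma 3(i). Thus every output other than $h_S$ has excess risk at least $\beta/6$.

On $y^\emptyset$, any learner outputs some $h_S$ with probability at most $1/N$. If the learner is $c\epsilon$-private, it outputs $h_S$ on $y^S$ with probability at most $e^{c\epsilon k}/N$. This tends to zero by the choice of $\eta$, which proves the lower bound.

**Few hypotheses are nearly optimal for $q^t$.** Let $x=(D^i)_i$ be any input for $q^t$. Let $d_h(x)$ be the least number of slots that must be changed to make $h$ a risk minimizer, or $\infty$ if this is impossible. Changing one slot moves the mixture by at most $2/t$ in $\ell_1$. Hence the gain of $h$ on $x$ is within $4d_h(x)/t$ of the best gain. We claim that, for every $x$ and every integer $d\ge0$,
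$$|\{h:d_h(x)\le d\}|\le t^5\exp\big(\epsilon_0d+\epsilon_1(d-R)_+\big).\tag3$$

Since $4d/t=\epsilon_0d\kappa$, Lemma 4(i) with $n=\lfloor\epsilon_0d\rfloor+1$ shows that the set in (3) contains at most $6K(\Lambda+1)e^{\epsilon_0d}$ detectors.

Now suppose that $h_S$ is optimal on an input $y$ that differs from $x$ in at most $d$ slots. Comparing it with the null hypothesis, and applying Lemma 4(ii), gives
$$\mu_y(S)\le\beta,\qquad\|\mu_y-P\|_1\le\zeta.\tag4$$
If $\|\mu_x-P\|_1>2\zeta$, then (4) forces $d>\zeta t/2\ge\lambda k$. By (2), the number of such targets is at most $e^{\epsilon_1(d-R)}$.

If $\|\mu_x-P\|_1\le2\zeta$, define
$$V_{ji}=q_{s(i)}D^i(j)\min\big(1,P_j/\mu_x(j)\big),$$
with $V_{ji}=0$ when $\mu_x(j)=0$. Column $i$ sums to at most $q_{s(i)}$, and row $j$ sums to $t\min(\mu_x(j),P_j)$. The total mass is $t(1-\frac12\|\mu_x-P\|_1)$, so $V$ is a $\zeta$-plan. Each changed slot contributes at most $1$ to $f_V(S)$. The unchanged slots together contribute at most
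$$t\mu_y(S)/\zeta\le t\beta/\zeta\le\eta\lambda k.$$
So $f_V(S)\le d+\eta\lambda k$. As $V$ depends only on $x$, Lemma 3(ii) bounds the number of such targets by $2e^{\epsilon_1(d-R)}+K$.

Adding the counts and the null hypothesis proves (3) for large $t$, since $K\Lambda=O(t^4)$.

**The learner for $q^t$.** The usual exponential mechanism loses a factor of two in its normalizing constant, which would erase the separation. We avoid this loss by using two slopes. Output $h$ with probability $\omega_h(x)/Z(x)$, where
$$\omega_h(x)=\exp\big(-2\epsilon_0d_h(x)-\epsilon_1(d_h(x)-R)_+\big),\qquad Z(x)=\sum_h\omega_h(x).$$
Hypotheses that are never optimal get weight zero on every input. Some hypothesis has $d_h(x)=0$, so $Z(x)\ge1$. By (3), for every integer $d\ge0$,
$$\sum_{h:\,d_h(x)\ge d}\omega_h(x)\le\frac{t^5e^{-\epsilon_0d}}{1-e^{-\epsilon_0}}.\tag5$$
The output therefore has $\mathbb E\,d_h(x)=O(\log t)$, and its expected excess risk is $O(\log t/t)$, uniformly in $x$.

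For neighbors $x,x'$, each finite $d_h$ changes by at most one, so $\omega_h(x)\le e^{2\epsilon_0+\epsilon_1}\omega_h(x')$. If $d_h(x')<R$, both distances are at most $R$, and $\omega_h(x')\le e^{2\epsilon_0}\omega_h(x)$. The remaining hypotheses have total weight $o(1)$ under $x'$, by (5) and $R=\Omega(t)$. Since $Z(x)\ge1$, for large $t$ we have
$$Z(x')\le e^{2\epsilon_0}Z(x)+o(1)\le e^{3\epsilon_0}Z(x).$$
The learner is thus private with parameter $\epsilon_1+5\epsilon_0=\epsilon$. □

*Proof of Theorem 1.* For (a), fix a plan of some order $t_0$ with $d=\max_s\bar d_s<c$. Build a plan of order $t$ from disjoint copies of it and fewer than $t_0$ copies of the product plan. Its average degrees are at most $d+at_0/t$, and its largest degree $\Delta$ is bounded independently of $t$. For large $t$ and small $\epsilon$ we have $(d+at_0/t)e^{3\Delta\epsilon}\le c$, and Lemma 1 applies.

For (b), choose $\lambda\in(c,r(p,q))$ and combine Lemma 2(a) with Proposition 4, taking $\epsilon_*\le1$. □

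*Proof of Theorem 2.* If $a\mid b$, there is a plan with $\Delta=1$, and Lemma 1 applies. Otherwise, use Lemma 2(b) and Proposition 4 with $c=1$. □

*Proof of Theorem 3.* The inequality follows from Proposition 2 and Lemma 1. For sharpness, $u_{(a+1)t}$ is more even than $u_{at}$, while $r(u_{a+1},u_a)=2a/(a+1)$. Theorem 1(b) therefore rules out every $c<2$. □

**Deletion neighbors.** The separation in Theorem 2 also holds under deletion. Let an input be a finite set of identified users, each holding a distribution. Let neighbors differ by one deletion, and require accuracy on all inputs of the nominal size. Our learner for $u_{at}$ is symmetric in its slots. Keeping the first $at$ identifiers, and padding with users who hold $\bot$, makes it $\epsilon$-private under deletion. For the lower bound, add $k$ users holding $\bot$ to $y^\emptyset$. Up to identifiers, every $y^S$ is $k$ deletions from this one input, so the same packing argument applies.

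## 9. Conclusion

The cost of privacy is not monotone in the number of users or in the evenness of their contributions. For small $\epsilon$ and large populations, the price of moving from one participation distribution to another is the average number of pieces into which users must be cut, and random regrouping attains it. Moving to a more even population never costs more than a doubling of $\epsilon$.

Our separating problems depend on $t$ and $\epsilon$ and have exponentially many hypotheses. We do not know whether a familiar class behaves the same way. The exact exchange rate at large $\epsilon$ is also open, as is the rate under approximate differential privacy, where our packing argument does not apply.

## References

Amin, K., Kulesza, A., Muñoz Medina, A., and Vassilvitskii, S. Bounding user contributions: A bias-variance trade-off in differential privacy. In *ICML*, 2019.

Asi, H. and Duchi, J. C. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. In *NeurIPS*, 2020.

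Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

Beimel, A., Kasiviswanathan, S. P., and Nissim, K. Bounds on the sample complexity for private learning and private data release. In *TCC*, 2010.

Beimel, A., Nissim, K., and Stemmer, U. Characterizing the sample complexity of private learners. In *ITCS*, 2013.

Cummings, R., Feldman, V., McMillan, A., and Talwar, K. Mean estimation with user-level privacy under data heterogeneity. In *NeurIPS*, 2022.

Epasto, A., Mahdian, M., Mao, J., Mirrokni, V., and Ren, L. Smoothly bounding user contributions in differential privacy. In *NeurIPS*, 2020.

Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K., and Thakurta, A. Amplification by shuffling: From local to central differential privacy via anonymity. In *SODA*, 2019.

Ghazi, B., Kamath, P., Kumar, R., Manurangsi, P., Meka, R., and Zhang, C. User-level differential privacy with few examples per user. In *NeurIPS*, 2023.

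Gonzalez, T. and Sahni, S. Preemptive scheduling of uniform processor systems. *Journal of the ACM*, 25(1), 1978.

Hardt, M. and Talwar, K. On the geometry of differential privacy. In *STOC*, 2010.

Johnson, A. and Shmatikov, V. Privacy-preserving data exploration in genome-wide association studies. In *KDD*, 2013.

Kasiviswanathan, S. P., Lee, H. K., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. Learning with user-level privacy. In *NeurIPS*, 2021.

Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11), 2018.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. In *FOCS*, 2007.

Miranda-Pascual, À., Parra-Arnau, J., and Strufe, T. The adverse effects of omitting records in differential privacy: How sampling and suppression degrade the privacy–utility tradeoff. arXiv:2601.05180, 2026.

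Rameshwar, V. A. and Tandon, A. Bounding user contributions for user-level differentially private mean estimation. arXiv:2502.04749, 2025.

Yu, H., Deng, B., and Liu, X. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893, 2026.

## A. Approximate plans

We first show that leaving a little mass unassigned cannot save many pieces. For a probability vector $w$ on types, put $W(V)=\sum_sw_s\bar d_s(V)$. Viewing $V$ as a bipartite graph, $tW(V)$ counts its edges, with weight $w_s\le1$ for an edge at a user of type $s$.

**Lemma 5.** *Suppose $W(V)\ge r'\ge0$ for all plans. For every $\alpha>0$ there is $\xi>0$ such that $W(V)\ge r'-\alpha$ for all $\xi$-plans of all orders.*

*Proof.* Fix a large integer $M$. We repair a $\xi$-plan $V$ into a plan of slightly larger order. Taking disjoint copies of $V$, we may assume $t\ge M$. Shifting mass alternately around a cycle removes an edge and preserves all row and column sums, so we may assume the graph is a forest. The *deficit* of a vertex is its prescribed sum minus its actual sum. The deficits total at most $2\xi t$.

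There is a set $X$ of at most $(a+b)t/M$ vertices whose removal leaves components of at most $M$ vertices. To find it, root the trees. Repeatedly put in $X$ a deepest vertex whose subtree has more than $M$ vertices, and set that subtree aside.

Record the edges from each component to $X$ as *stubs*. At a user, merge all such edges into one stub carrying their total mass. At a slot, merge those going to users of type $s$ into one stub labeled $s$. The *shape* of a component consists of its typed vertices, its internal edges and its labeled stubs. There are finitely many shapes.

For each shape, the nonnegative mass assignments that overfill no vertex form a compact set, on which the total deficit is continuous. Hence there is $\theta\in(0,1]$, depending only on $M,p,q$, with the following property: every assignment with total deficit at most $\theta$ is within $\ell_1$ distance $1/M$ of a zero-deficit assignment on the same shape.

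Take $\xi=\theta/M^2$. At most $2t/M^2$ components have deficit above $\theta$. Move their vertices, at most $2t/M$ in all, into $X$. In every other component, substitute the nearby zero-deficit assignment. The stub masses change by at most $(a+b)t/M$ in total. Add to $X$ a further
$$t'=\Big\lceil\frac{(a+b)t}{Mp_{\min}}\Big\rceil$$
new vertices of every user type and every slot type. Then $|X|\le C_0t/M$, where $C_0$ depends only on $p,q$. Erase all edges meeting $X$, keeping the stubs.

Before the substitution, the stubs labeled $s$ were supplied by the type-$s$ users in $X$. The new users cover any increase. Reattach these stubs one after another, drawing on one such user until it is exhausted and then moving to the next. This takes one edge per stub and at most one extra edge per user in $X$. Reattach the stubs at users to the slots in $X$ in the same way.

Every vertex outside $X$ now has zero deficit. The remaining user and slot deficits have equal totals, so the same sequential rule fills them with at most $|X|$ more edges. The result is a plan $V'$ of order $t+t'$. Each stub stood for at least one original edge of the same weight, so
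$$r't\le(t+t')W(V')\le tW(V)+2|X|.$$
Choosing $M\ge2C_0/\alpha$ completes the proof. □

*Proof of Lemma 2(a).* Write $r=r(p,q)$ and choose $\lambda<\lambda'<r'<r$. Disjoint unions of plans show that the closure of the set of vectors $(\bar d_s(V))_s$ is convex. It is disjoint from the open convex set $\{d:\max_sd_s<r\}$. A separating hyperplane gives a probability vector $w$ with $W(V)\ge r$ for all plans. Mixing in a little of the uniform vector, we may assume that $w_{\min}>0$ and $W(V)\ge r'$ for all plans.

Take $\xi$ from Lemma 5 with $\alpha=r'-\lambda'$, and choose $\zeta$ with $\zeta(1+\lambda'/w_{\min})\le\xi$. Suppose a $\zeta$-plan had $\mathbb E_{j\sim w}\deg_\zeta(j)<\lambda'$. Its entries below $\zeta$ would have total mass at most $\zeta\lambda't/w_{\min}$. Erasing them would give a $\xi$-plan with $W<\lambda'$, a contradiction.

So the mean soft degree is at least $\lambda'$. Since $0\le\deg_\zeta\le1/\zeta$, Hoeffding's lemma gives
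$$\mathbb E\,e^{-\epsilon\deg_\zeta(j)}\le\exp\Big(-\lambda'\epsilon+\frac{\epsilon^2}{8\zeta^2}\Big).$$
This implies (1) for $\epsilon\le8\zeta^2(\lambda'-\lambda)$. □

*Proof of Lemma 2(b).* Let $w$ be uniform, and put $\vartheta=(a/b)\lfloor b/a\rfloor<1$. Take $\zeta$ small enough that
$$\frac1b-\sqrt\zeta\ge2\zeta,\qquad\Big(\Big\lfloor\frac ba\Big\rfloor+1\Big)\Big(\frac1b-\sqrt\zeta-\zeta\Big)>\frac1a.$$
In a $\zeta$-plan, at most a $\sqrt\zeta$ fraction of the rows have deficit above $\sqrt\zeta$. Consider any other row with soft degree below two. It has exactly one entry of size at least $\zeta$, and its other entries sum to less than $\zeta$. So its soft degree is at least one, and its large entry exceeds $1/b-\sqrt\zeta-\zeta$.

A column holds at most $\lfloor b/a\rfloor$ such entries, so these rows form at most a $\vartheta$ fraction of all rows. Hence
$$\mathbb E\,e^{-\epsilon\deg_\zeta(j)}\le\sqrt\zeta+\vartheta e^{-\epsilon}+(1-\vartheta)e^{-2\epsilon}.$$
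For small $\zeta$, the right side is strictly below $e^{-\epsilon}$. □

## B. Targets and detectors

Both proofs use the bound
$$\Pr(Y\ge2\mathbb EY+K)\le e^{-K}\tag6$$
for a binomial variable $Y$, which follows from $\mathbb Ee^Y\le e^{(e-1)\mathbb EY}$.

*Proof of Lemma 3.* Generate $N$ sets independently, each as the set of values of $k$ independent draws $j\sim w$. A draw equals any given user with probability at most $1/t$.

(i) Fix $S$ and generate $S'$. Each draw lands in $S$ or repeats an earlier draw with conditional probability at most $2\rho$. So $|S'\setminus S|\le k/2$ has probability at most $2^k(2\rho)^{k/2}=(8\rho)^{k/2}$. Since $N\le e^{\lambda\epsilon k}$ and $8\rho\le e^{-4\lambda\epsilon}/2$, the union bound over pairs is at most $2^{-k/2}$.

(ii) Fix a $\zeta$-plan $V$ and put $v_{ji}=\min(1,V_{ji}/\zeta)$. All row and column sums of $v$ are at most $1/\zeta$. With $A_i=\sum_{j\in S}v_{ji}$, we have $f_V(S)=\sum_i\min(1,A_i)$.

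Let $S$ be the set obtained after fewer than $k$ draws. Let $j$ be the next draw and $I\ge0$ the resulting increase in $f_V$. For $v\in[0,1]$ and $A\ge0$ we have $\min(1,A+v)-\min(1,A)\ge v(1-A)$. Thus
$$I\ge\deg_\zeta(j)-\phi(j),\qquad\phi(j)=\frac{\mathbb 1[j\in S]}\zeta+\sum_iv_{ji}A_i.$$
Since $\mathbb Ev_{ji}\le1/(t\zeta)$ and $\sum_iA_i\le k/\zeta$, we have $\mathbb E\phi(j)\le2\rho/\zeta^2$. The map $y\mapsto e^{-\epsilon y}$ is decreasing and $\epsilon$-Lipschitz on $[0,\infty)$. So, conditionally on the earlier draws, (1) gives
$$\mathbb Ee^{-\epsilon I}\le e^{-\lambda\epsilon}+\frac{2\epsilon\rho}{\zeta^2}\le(1+\eta\lambda\epsilon)e^{-\lambda\epsilon}\le e^{-(1-\eta)\lambda\epsilon}.$$
By Jensen's inequality, $\mathbb Ee^{-\epsilon_1I}\le e^{-(1-\eta)\lambda\epsilon_1}$. Over all $k$ draws, this yields $\mathbb Ee^{-\epsilon_1f_V(S)}\le e^{-(1-\eta)\lambda\epsilon_1k}$.

By Markov's inequality, the expected number of sets with $f_V(S)\le d+2\eta\lambda k$ is at most
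$$Ne^{\epsilon_1(d+2\eta\lambda k-(1-\eta)\lambda k)}\le e^{\epsilon_1(d-R)}.$$
By (6), the actual number exceeds $2e^{\epsilon_1(d-R)}+K$ with probability at most $e^{-K}$.

To make this uniform, partition the $\zeta$-plans into $e^{O(t^2\log t)}$ cells, within which corresponding entries differ by at most $\zeta/(at^2)$. Within a cell, $f_V(S)$ varies by at most $k/t\le1\le\eta\lambda k$. Take a union bound over one $\zeta$-plan from each cell and all integers $0\le d<\lambda k$. Its total tends to zero because $K=t^3$. For $d\ge\lambda k$, the claim follows from (2). So (i) and (ii) hold together with positive probability. □

*Proof of Lemma 4.* Let $\pi$ be the uniform measure on $\{\pm1\}^{\mathcal Z}$. At each level $\ell$, draw $K2^\ell$ vectors independently from $\pi$. We require, for every level $\ell$ and every subset $T$ of the cube cut out by a halfspace:

- **(A)** $T$ contains at most $2K2^\ell\pi(T)+K$ vectors of level $\ell$.
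- **(B)** If $\pi(T)\ge2^{-\ell}$, then $T$ contains a vector of level $\ell$.

Each requirement fails with probability at most $e^{-K}$, the first by (6) and the second directly. By Sauer's lemma there are $2^{O(t^2)}$ such sets $T$. Since $K=t^3$ and $\Lambda=O(t)$, some choice of vectors meets all the requirements. Fix this choice and a distribution $\mu$, and put $\nu=\mu-P$.

(i) Let $\Phi$ be the largest value of $\langle g,\nu\rangle-\ell\kappa$ over the detectors. For every integer $\ell\le\Lambda$,
$$\pi\{g:\langle g,\nu\rangle>\Phi+\ell\kappa\}\le2^{-\ell}.$$
This is trivial for $\ell<0$. For $\ell\ge0$ it follows from (B), since the set contains no vector of level $\ell$.

A level-$\ell$ detector that falls short of the best by less than $n\kappa$ satisfies $\langle g,\nu\rangle>\Phi+(\ell-n)\kappa$. This set has measure at most $2^{n-\ell}$. By (A), it contains at most $2K2^n+K\le3K2^n$ vectors of level $\ell$. Summing over the levels proves (i).

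(ii) Partition $\mathcal Z$ into $\Lambda/4$ blocks of size at most $B$. On a block $J$, the sum $Y=\sum_{z\in J}g(z)\nu(z)$ is symmetric under $\pi$, with $\mathbb EY^2=\|\nu_J\|_2^2$ and $\mathbb EY^4\le3\|\nu_J\|_2^4$. The Paley–Zygmund inequality gives
$$\Pr\big(Y\ge\tfrac12\|\nu_J\|_2\big)\ge\tfrac3{32}\ge\tfrac1{16}.$$
The blocks are independent and $\|\nu_J\|_2\ge\|\nu_J\|_1/\sqrt B$, so
$$\pi\Big\{g:\langle g,\nu\rangle\ge\frac{\|\nu\|_1}{2\sqrt B}\Big\}\ge2^{-\Lambda}.$$
By (B), this set contains a vector of level $\Lambda$. If $\|\nu\|_1>\zeta$, then by (2) that detector gains at least
$$\frac\zeta{2\sqrt B}-\frac\zeta{4\sqrt B}-2\rho\ge2\rho>\beta.\qquad\square$$
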